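# On the Price of the Missing Query Label in Meta-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluating a model adapted on $m$ labels takes $m+1$ labels, but in personalized federated learning the training tasks may have only $m$. We determine what the missing label costs when the number of tasks is unlimited. Let the loss be convex, $L$-Lipschitz and $\gamma$-smooth. Let the inner loop be full-batch gradient descent with total step size $\eta\ge 1/\gamma$ and no step larger than $\min\{2/\gamma,2\eta/3\}$. For $m$ above an absolute constant, the smallest achievable excess transfer risk, in the worst case over losses and dimensions, is of order
$$\frac{L^2\eta}{m}\,\min\Big\{1,\ \frac1{\sqrt m}+\frac{\gamma\eta}{m}\Big\}.$$
The lower bound holds for every meta-algorithm that outputs an initialization, even if it selects its training labels actively. The upper bound is attained by combining the empirical and held-out objectives through Burman's bias correction. For short inner loops the rate is $m^{-3/2}$, whereas each of the two objectives alone can have bias of order $1/m$.

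## 1 Introduction

A user with $m$ labeled examples will want a model personalized on all of them. If the users available for meta-training also have $m$ examples each, nothing is left on which to evaluate the personalized models. The two standard meta-objectives handle this differently. The *empirical* objective evaluates on the examples used for adaptation. The *held-out* objective sets aside $q$ query examples and adapts on the rest.

Al-Shedivat, Li, Xing and Talwalkar [1] compared these objectives through algorithmic stability. With $n$ tasks and $T$ inner steps, their bound for the empirical objective has a term of order $n^{-1/2}$ and a within-task term $O(L^2T/m)$. Their bound for the held-out objective has only the first term, which suggests that many tasks can make up for few labels. They also conjectured that active labeling helps, and proposed combining the two objectives as a research direction.

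The held-out bound, however, concerns a model adapted on $m-q$ examples. We ask how small the within-task term can be made, by any method, when the deployed model uses all $m$.

**Contributions.**

1. For convex, Lipschitz, smooth losses, we show that a combination of the two objectives reduces the stability term $L^2\eta/m$ by the factor $\min\{1,m^{-1/2}+\gamma\eta/m\}$, up to a constant. Here $\eta$ is the sum of the inner step sizes. This holds for every data-independent mini-batch schedule.
2. Our main result is a matching lower bound for full-batch gradient descent, under the conditions in the abstract. It holds for any number of tasks, any initialization and any active labeling rule at training time. The hard instances are high-dimensional and have large label sets.
3. We give a convex example with two inner steps in which the empirical objective and the held-out objective, for every $q$, have bias $\Omega(1/m)$. Both therefore miss the optimal bias by a factor of order at least $\sqrt m$.

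## 2 Related Work

**Meta-learning theory.** Maurer [2] applied algorithmic stability [3] to meta-learning, and [1] combined his bounds with the stability of gradient methods [4]. Bounds for support/query training with no within-task term also appear in [5]. Bai et al. [6] showed that the held-out objective is unbiased and the empirical one is not, when test tasks use the reduced support size. Other work asks how many examples per task suffice to learn a representation or a hypothesis class [7, 8]. We know of no earlier matching bounds for a gradient-based inner loop when training and test tasks have equally many labels.

**Cross-validation.** Our combined objective is a single-fold version of Burman's corrected cross-validation [9]. Aghbalou et al. [10] analyzed that correction under uniform stability and gave lower bounds for the uncorrected $K$-fold estimator. Limits of black-box evaluation and of $k$-fold cross-validation on a single dataset are studied in [11, 12]. Our lower bound applies to all estimators, with full knowledge of the algorithm and arbitrarily many datasets. Our upper bound uses the generalization bound for gradients of Lei [13], which builds on [14].

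**Hard instances.** We use Shamir's secret sharing [15]. We also use the fact, familiar from empirical Bayes [16], that $m$ binomial trials identify only $m$ moments of a prior. Encoding a sample in the iterates of gradient descent is an idea from lower bounds for nonsmooth convex optimization [17, 18]. Here the encoding has to respect a prescribed smoothness constant.

## 3 Background

### 3.1 Meta-learning Formulation

A task is a distribution $D$ over labeled examples $z$, and tasks are drawn from a distribution $\mathbb P$. A model $\theta\in\mathbb R^d$ incurs loss $\ell(\theta;z)$. We write $\ell_S$ for the average loss on a sample $S$ and $\ell_D$ for the expected loss. All expected losses are assumed finite.

Given $S=(z_1,\dots,z_m)$, the inner loop returns $A_{\theta_0}(S):=\theta_T$, where
$$\theta_t=\theta_{t-1}-\frac{\alpha_t}{|I_t|}\sum_{j\in I_t}\nabla\ell(\theta_{t-1};z_j),\qquad \eta:=\sum_{t=1}^T\alpha_t .$$
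The step sizes are positive and fixed. The mini-batches $I_t\subseteq[m]$ may be random but do not depend on the data. We call the full-batch case GD. The *transfer risk* is
$$\mathcal R(\theta_0,\mathbb P):=\mathbb E_{D\sim\mathbb P}\,\mathbb E_{S\sim D^m}\big[\ell_D(A_{\theta_0}(S))\big],$$
averaged also over the mini-batches. The *excess risk* is $\mathcal E(\theta_0,\mathbb P):=\mathcal R(\theta_0,\mathbb P)-\inf_{\theta\in\mathbb R^d}\mathcal R(\theta,\mathbb P)$.

A meta-algorithm $\mathbf A$ receives $n$ independent tasks, obtains at most $m$ labels from each, and outputs an initialization $\hat\theta_0$. It knows the loss and the inner loop, and it may be randomized. It may also be *active*, inspecting any number of unlabeled examples and choosing adaptively which to label. Support sets at test time are always i.i.d.

**Notation.** Let $\mathcal F(L,\gamma)$ be the class of nonnegative losses, in any finite dimension and on any example space, that are convex, $L$-Lipschitz and $\gamma$-smooth in $\theta$. Define
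$$\Phi:=\frac{L^2\eta}{m}\min\Big\{1,\frac1{\sqrt m}+\frac{\gamma\eta}{m}\Big\}.$$
The constants $c,m_0>0$, and those hidden in $O(\cdot)$ and $\Omega(\cdot)$ in the proofs, are absolute.

### 3.2 Generalization in Meta-learning

We measure the error that additional tasks cannot remove.

**Definition 1 (Transfer risk floor).** For a given inner loop,
$$\mathrm{Floor}:=\sup_{\ell\in\mathcal F(L,\gamma)}\ \inf_{\mathbf A}\ \sup_{\mathbb P}\ \limsup_{n\to\infty}\ \mathbb E\,\mathcal E(\hat\theta_0,\mathbb P).$$

### 3.3 Meta-learning Objectives

The empirical and held-out objectives average the following quantities over the training tasks:
$$\hat R(\theta_0,S):=\ell_S(A_{\theta_0}(S)),\qquad \hat R_Q(\theta_0,S):=\ell_Q(A_{\theta_0}(S\setminus Q)).$$
Here $Q$ consists of $q$ examples of $S$ whose indices do not depend on the data. The first objective is the model of Reptile used in [1], and the second is the objective of MAML.

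To combine them, let $W_j:=\sum_{t:\,j\in I_t}\alpha_t/|I_t|$ be the total weight given to example $j$, and let $J$ be the first index minimizing $W_j$. Let $A^-_{\theta_0}(S)$ be the output of the same run with the gradients of $z_J$ set to zero. Set
$$\hat R_{\rm mix}(\theta_0,S):=\ell_S(A_{\theta_0}(S))+\ell(A^-_{\theta_0}(S);z_J)-\ell_S(A^-_{\theta_0}(S)),$$
and let $\mathcal L_{\rm mix}$ be its average over the training tasks. This objective measures overfitting on the reduced run and adds the result to the training loss of the full run. It costs two inner loops per task.

## 4 Analysis

We state the bounds here and describe the hard instances in Section 5. The proofs are in Appendix A.

### 4.1 Matching Bounds on the Transfer Risk Floor

**Theorem 2 (Upper bound).** *Let $\ell\in\mathcal F(L,\gamma)$ and $\alpha_t\le2/\gamma$. For every $\mathbb P$ and every data-independent mini-batch schedule:*

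1. *For every $\theta_0$, we have $|\mathbb E\hat R_{\rm mix}(\theta_0,S)-\mathcal R(\theta_0,\mathbb P)|\le9\Phi$.*
2. *Let $\mathbf A$ be a deterministic symmetric function of i.i.d. task samples. Suppose that removing one task changes $\hat R_{\rm mix}(\hat\theta_0,\cdot)$ by at most $\beta'$ everywhere, and that all models that can arise have losses in $[0,M]$. Then, with probability at least $1-\delta$,*
$$|\mathcal R(\hat\theta_0,\mathbb P)-\mathcal L_{\rm mix}(\hat\theta_0)|\le2\beta'+(4n\beta'+3M)\sqrt{\frac{\ln(2/\delta)}{2n}}+9\Phi .$$
3. *If $\hat\theta_0$ minimizes $\mathcal L_{\rm mix}$ over the ball of radius $n^{1/4}$, then $\limsup_n\mathbb E\,\mathcal E(\hat\theta_0,\mathbb P)\le18\Phi$.*

*For nonconvex $L$-Lipschitz, $\gamma$-smooth losses and arbitrary step sizes, parts 1 and 2 hold with $\eta$ replaced by $\eta e^{\gamma\eta}$ in $\Phi$.*

**Theorem 3 (Lower bound).** *Let $m\ge m_0$, and let the inner loop be GD with $\gamma\eta\ge1$ and $\alpha_t\le\min\{2/\gamma,2\eta/3\}$. There are a loss $\ell\in\mathcal F(L,\gamma)$ on a finite example space and task distributions $\mathbb P_+,\mathbb P_-$ such that:*

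1. *For every $n$, the observations of any meta-algorithm, active or not, have the same law under $\mathbb P_+$ and $\mathbb P_-$.*
2. *Every $\theta_0\in\mathbb R^d$ satisfies $\mathcal E(\theta_0,\mathbb P_+)+\mathcal E(\theta_0,\mathbb P_-)\ge 2c\Phi$.*
3. *Some $\theta_0$ satisfies $|\mathcal R(\theta_0,\mathbb P_+)-\mathcal R(\theta_0,\mathbb P_-)|\ge c\Phi/2$.*

By parts 1 and 2, every meta-algorithm has expected excess risk at least $c\Phi$ under one of the two distributions. Under the conditions of Theorem 3, therefore,
$$\boxed{\,c\,\Phi\le\mathrm{Floor}\le18\,\Phi\,}.$$
By parts 1 and 3, every estimator of the transfer risk also has worst-case bias $\Omega(\Phi)$. For short inner loops, neither standard objective attains this order.

**Proposition 4 (Standard objectives).** *Let $m\ge m_0$, and let the inner loop be two GD steps of size $\eta/2$ with $\gamma\eta\ge1$. There are $\ell\in\mathcal F(L,\gamma)$ and $\mathbb P_\pm$ such that, at $\theta_0=0$:*

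1. *Under both distributions, $\mathcal R-\mathbb E\hat R\ge cL^2\eta/m$.*
2. *Under $\mathbb P_-$, $\mathbb E\hat R_Q-\mathcal R\ge cL^2\eta/m$ for all $1\le q<m$. Under $\mathbb P_+$, $\mathcal R-\mathbb E\hat R_Q\ge cL^2\eta/m$ for all $1\le q\le cm$.*
3. *The two transfer risks differ by at least $cL^2\eta/m$, although $m-1$ labels per task cannot distinguish $\mathbb P_+$ from $\mathbb P_-$.*

The exponent $3/2$ also occurs for single-example stochastic gradients with nonconvex losses, which is the setting of the bounds in [1].

**Proposition 5 (Stochastic gradients).** *Let $m\ge m_0$ and $\gamma\eta\ge1$. Let the inner loop make two passes over the sample, one example at a time, with step size $\eta/(2m)$. There are an $L$-Lipschitz, $\gamma$-smooth loss, not necessarily convex or nonnegative, and $\mathbb P_\pm$ satisfying part 1 of Theorem 3, whose transfer risks at $\theta_0=0$ differ by at least $cL^2\eta\,m^{-3/2}$.*

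**Observations.**

**O1.** More tasks do not eliminate the within-task term. The held-out bound of [1] must be read as a bound on the $(m-q)$-shot risk. For the $m$-shot risk, applying it to a constant meta-algorithm and letting $n\to\infty$ would give $\mathcal R\le\mathbb E\hat R_Q$, contrary to Proposition 4.

**O2.** The possible improvement over $L^2\eta/m$ depends on the length of the inner loop. For $T\ge2$ GD steps of size $1/\gamma$, it is of order $\sqrt m$ when $T\le\sqrt m$, and of order $m/T$ when $\sqrt m\le T\le m$. For $T\ge m$, only a constant factor can be gained.

**O3.** A single label changes the rate. For two equal GD steps with $L=\gamma=\eta=1$, the worst-case biases for the $m$-shot risk are as follows.

| Labels per training task | Estimator | Worst-case bias |
|---|---|---|
| $m-1$ | any | $\Omega(1/m)$ |
| $m$ | empirical, or held-out with any $q$ | $\Omega(1/m)$ |
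| $m$ | combined, which is optimal | $\Theta(m^{-3/2})$ |
| $m+1$ | held-out with one query | $0$ |

### 4.2 Implications for the Limited Supervision Regime

**Choosing an objective.** In the worst case, holding out a query set does not improve the order of the bias, but combining the objectives does. If the error from sampling tasks is of order $n^{-1/2}$, the difference becomes relevant once $n$ exceeds about $m^2$. This is the regime of many users with few labels each.

**Allocating labels.** Active selection at training time may help on particular problems, as the experiments of [1] indicate. It cannot improve the order of the worst-case floor. One additional random label per training task removes the floor altogether.

## 5 Constructing Hard Instances

The $m^{-3/2}$ bound is a product of two factors. Two task distributions can agree exactly on $m$ examples and still disagree by about $m^{-1/2}$ on the next label. A smooth convex loss can then make GD move a distance of order $1/m$ in a direction that exposes this disagreement.

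**A ladder of secrets.** Let $\mathbb F$ be a prime field with more than $(m+1)^2$ elements. Inputs $x$ are uniform on $\mathbb F\setminus\{0\}$, so $m+1$ inputs are all distinct with probability at least $1/2$. Let $f_j(p)$ be the sign of $p$ minus the median of $\mathrm{Beta}(j+1,m-j+1)$, and let $\mu_j$ be the mean absolute deviation of that distribution from its median.

To draw a task from $\mathbb P_\pm$, first draw $p$ uniformly from $[0,1]$. Then, independently for $j=1,\dots,m-1$, draw polynomials $P^1_j$ and $P^0_j$ over $\mathbb F$ of degrees at most $j-1$ and $m-j-1$. Their nonconstant coefficients are independent and uniform. Their constant terms equal $(s,s')\in\{-1,1\}^2$ with probability
$$\tfrac14\big(1\pm f_j(p)\,ss'\big).$$
The label of an input $x$ consists of a fresh bit $y\sim\mathrm{Bernoulli}(p)$ and the vector $(P^y_j(x))_{j<m}$.

For a sample $S$ of size $m$, let $k$ be the number of examples with $y=1$. Suppose $1\le k\le m-1$ and the inputs are distinct within each of the groups $y=1$ and $y=0$. Interpolation then recovers $P^1_k$ and $P^0_k$, and we set $G(S):=P^1_k(0)P^0_k(0)\in\{-1,1\}$. In all other cases, or if an interpolated constant is not $\pm1$, set $G(S):=0$.

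**Lemma 6.** *Let $m\ge5$. For any $m$ fixed inputs, the labels have the same law under $\mathbb P_+$ and $\mathbb P_-$. The bit $y'$ of a further example satisfies*
$$\mathbb E_\pm[y'\mid S]=\frac{k+1}{m+2}\pm G(S)\mu_k,\qquad\text{and}\qquad \mathbb E[G(S)^2\mu_k]\ge\frac1{48\sqrt m}.$$

Each sample reveals at most one rung of the ladder. On that rung, the dependence on $p$ averages to exactly zero.

**Programming the inner loop.** Normalize so that $\eta=1$, $\gamma\ge1$ and $\alpha_t\le2/3$, and put $r:=1/(100m)$. Fix a finite example space and the following objects in a Euclidean space $H$.

- Features $\phi(z)$ of norm at most 1, whose means $\phi_S$ over distinct multisets $S$ of size $m$ are at least $1/m$ apart.
- Vectors $v_S^+,v_S^-$ of norm at most 1 for each such multiset.
- A penalty $\pi(u;z)\ge0$ that is convex, 1-Lipschitz and $\gamma/2$-smooth in $u\in H$, and that vanishes on $\mathrm{span}\{\phi_S,v_S^+,v_S^-\}$ whenever $z\in S$.

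Fix also smooth functions $\zeta,\chi,\omega_+:\mathbb R\to[0,1]$ such that

- $\zeta=0$ below $1/20$ and $\zeta=1$ above $1/10$;
- $\chi=1$ below $1$ and $\chi=0$ above $4$;
- $\omega_+=0$ below $-1/2$ and $\omega_+=1$ above $1/2$.

Let $\omega_-:=1-\omega_+$. For $\theta=(\tau,u,w)\in\mathbb R\times H\times\mathbb R$, define
$$\xi_S:=u-\tau\phi_S,\qquad v_S(w):=\omega_+(w/r)v_S^++\omega_-(w/r)v_S^-,$$
$$B(\theta):=r\,\zeta(\tau)\sum_S\langle v_S(w),\xi_S\rangle\,\chi\big(\|\xi_S\|^2/r^2\big),$$
$$\ell^\circ(\theta;z):=\tfrac18\|\theta\|^2-\varepsilon B(\theta)-\tau-\langle\phi(z),u\rangle+\pi(u;z).$$
Without $B$, GD moves $(\tau,u)$ along a ray that identifies $S$. The function $B$ adds a small sideways push inside a thin tube around each ray.

**Lemma 7.** *There is an absolute constant $\varepsilon\in(0,1)$ such that $|\varepsilon B|\le r^2/8$, $\|\varepsilon\nabla B\|\le r/8$ and $\|\varepsilon\nabla^2B\|\le1/8$. GD on $\ell^\circ_S$, started at $(0,0,w_0)$, ends with $|w_T|\le|w_0|+r$ and*
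$$u_T=a\phi_S+V,\qquad V=b^+v_S^++b^-v_S^-.$$
*Here $a\in[3/4,1]$ depends only on the step sizes. The coefficients $b^\pm=b^\pm(S,w_0)\ge0$ satisfy $\varepsilon r/8\le b^++b^-\le\varepsilon r$, and $b^\mp=0$ when $w_0=\pm r$. For every example $z'$,*
$$\ell^\circ(\theta_T;z')=\Lambda(S,z')-\langle\phi(z')-\phi_S,V\rangle+\pi(u_T;z')+\tfrac18w_T^2+O(r^2),\tag{1}$$
*where $\Lambda(S,z'):=\frac{a^2}{8}(1+\|\phi_S\|^2)-a-a\langle\phi(z'),\phi_S\rangle$.*

## 6 Conclusion

When training and test tasks have equally many labels, learning an initialization for multi-step GD has a worst-case error floor, even for smooth convex losses. We determined this floor up to absolute constants under the conditions of Theorem 3. For short inner loops, the $1/m$ term of the stability analysis can be reduced to $m^{-3/2}$ and no further. For long inner loops, it cannot be reduced by more than a constant factor.

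## A Proofs

We use the standard fact [4] that a gradient step of size $\alpha$ on a $\gamma$-smooth function is a $(1+\alpha\gamma)$-Lipschitz map. It is nonexpansive if the function is also convex and $\alpha\le2/\gamma$.

### A.1 Proof of Theorem 2

Condition on $D$ and on the mini-batches, and suppress $\theta_0$. Let $\kappa=1$ in the convex case and $\kappa=e^{\gamma\eta}$ otherwise, and put $\Delta:=\kappa L\eta/m$.

Replacing $z_j$ moves $A(S)$ by at most $\Delta_j:=2\kappa LW_j$, and the average of the $\Delta_j$ is $2\Delta$. Since $W_J\le\eta/m$, we also have $\|A(S)-A^-(S)\|\le\Delta$.

Let $\Gamma:=\ell_S-\ell_D$. As $A^-(S)$ does not depend on $z_J$, the bias equals $\mathbb E[\Gamma(A(S))-\Gamma(A^-(S))]$. The function $\Gamma$ is $2L$-Lipschitz and $2\gamma$-smooth, so
$$|\text{bias}|\le\min\big\{2L\Delta,\ \Delta\,\mathbb E\|\nabla\Gamma(A(S))\|+\gamma\Delta^2\big\}.\tag{2}$$

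We bound the gradient by the argument of [13, 14], allowing unequal $\Delta_j$. Put $g(S,z):=\nabla\ell(A(S);z)-\nabla\ell_D(A(S))$. Let $h_i:=\mathbb E_{z_i'}\,g(S^{(i)},z_i)$, where $S^{(i)}$ has $z_i$ replaced by an independent copy $z_i'$. Writing $\mathbb E_j$ for expectation over $z_j$, we have, for $j\ne i$,
$$\|g(S,z_i)-h_i\|\le2\gamma\Delta_i,\quad \mathbb E_ih_i=0,\quad \mathbb E\|h_i\|^2\le L^2,\quad\|h_i-\mathbb E_jh_i\|\le2\gamma\Delta_j .$$
Because $\mathbb E_ih_i=\mathbb E_jh_j=0$,
$$\mathbb E\langle h_i,h_j\rangle=\mathbb E\langle h_i-\mathbb E_jh_i,\ h_j-\mathbb E_ih_j\rangle\le4\gamma^2\Delta_i\Delta_j .$$
Hence $\mathbb E\|\frac1m\sum_ih_i\|^2\le L^2/m+16\gamma^2\Delta^2$. Since $\nabla\Gamma(A(S))=\frac1m\sum_i g(S,z_i)$, it follows that
$$\mathbb E\|\nabla\Gamma(A(S))\|\le L/\sqrt m+8\gamma\Delta .$$
Substituting in (2) proves part 1.

For part 2, we use [3, Theorem 12]. It states that a symmetric algorithm with uniform stability $\beta'$ and loss in $[0,M']$ has generalization gap at most $2\beta'+(4n\beta'+M')\sqrt{\ln(1/\delta)/2n}$, with probability at least $1-\delta$. Treat each task sample, together with its mini-batches, as one data point. Apply the theorem at level $\delta/2$ to shifts of $\hat R_{\rm mix}$ and $-\hat R_{\rm mix}$, with $M'=3M$, and add part 1.

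For part 3, note that $\hat R_{\rm mix}$ is $3L$-Lipschitz in $\theta_0$. On the ball, $\hat R_{\rm mix}(\theta_0,S)-\hat R_{\rm mix}(0,S)$ is thus bounded by $3Ln^{1/4}$. By Hoeffding's inequality on a $1/n$-net, its task average has expected uniform deviation $O(Ln^{1/4}\sqrt{d\ln n/n})$, which tends to zero. By part 1, the expected risk of the minimizer is within $18\Phi+o(1)$ of the least risk in the ball. That least risk converges to the infimum over $\mathbb R^d$. ∎

### A.2 Proof of Lemma 6

Consider a polynomial of degree at most $j-1$ with uniform nonconstant coefficients. Its values at fewer than $j$ distinct nonzero points are uniform and independent of its constant term, because the corresponding Vandermonde matrix has full row rank [15].

Fix the inputs, the bits and $p$. The observations for different indices $j$ are then independent.

Suppose $P_j^1$ is seen at fewer than $j$ distinct inputs, or $P^0_j$ at fewer than $m-j$. The observations of index $j$ then depend on at most one of the two constant terms. Each constant term is marginally uniform on $\{-1,1\}$, so the law of these observations depends on neither $p$ nor the sign $\pm$.

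The only remaining case is $j=k$ with distinct inputs in each group. There the observations determine both polynomials. The likelihood of all labels, given the inputs and $p$, is therefore
$$\nu(S)\,p^k(1-p)^{m-k}\big(1\pm f_k(p)G(S)\big),$$
where $\nu$ depends on neither $p$ nor the sign.

By the choice of the median, $\int_0^1f_k(p)p^k(1-p)^{m-k}dp=0$. This proves that the two laws agree. It also shows that the posterior density of $p$ is the $\mathrm{Beta}(k+1,m-k+1)$ density times $1\pm f_k(p)G(S)$. Under that Beta law, $pf_k(p)$ has mean $\mu_k$, which gives the formula for $\mathbb E_\pm[y'\mid S]$.

For $m/4\le k\le3m/4$, Stirling's bound shows that the Beta density is at most
$$(m+1)\sqrt{\frac{m}{2\pi k(m-k)}}\le2\sqrt m .$$
A variable with density at most $C$ has mean absolute deviation at least $1/(4C)$ from any point, so $\mu_k\ge1/(8\sqrt m)$. The count $k$ is uniform on $\{0,\dots,m\}$ and lies in this range with probability at least $1/3$. Independently, the inputs are distinct with probability at least $1/2$. On both events $G(S)^2=1$, which gives the bound $1/(48\sqrt m)$. ∎

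### A.3 Proof of Lemma 7

**Smoothness.** The term of $B$ indexed by $S$ is supported where $\tau\ge1/20$ and $\|\xi_S\|\le2r$. For $\tau\ge1/20$ and $S\ne S'$, we have $\|\xi_S-\xi_{S'}\|\ge\tau/m\ge5r$, so the supports are disjoint.

Each term has the form $r^2\zeta(\tau)F(\xi_S/r,w/r)$. The value, gradient and Hessian of $F$ are bounded by absolute constants, the Hessian in operator norm. The linear map $\theta\mapsto(\xi_S,w)$ has norm at most $\sqrt2$. Thus $|B|\le Kr^2$, $\|\nabla B\|\le Kr$ and $\|\nabla^2B\|\le K$ for an absolute $K\ge1$. Take $\varepsilon:=1/(8K)$.

**The trajectory.** Put
$$\lambda_t:=\prod_{s\le t}(1-\alpha_s/4),\qquad a_t:=\sum_{s\le t}\frac{\lambda_t}{\lambda_s}\alpha_s,\qquad a:=a_T.$$
All ratios $\lambda_t/\lambda_s$ with $0\le s\le t$ lie in $[3/4,1]$. We show by induction that $u_t\in\mathrm{span}\{\phi_S,v_S^+,v_S^-\}$ and
$$\theta_t=(a_t,\ a_t\phi_S,\ \lambda_tw_0)+\varepsilon\sum_{s\le t}\frac{\lambda_t}{\lambda_s}\alpha_s\nabla B(\theta_{s-1}).\tag{3}$$

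Both claims hold at $t=0$. Suppose they hold at time $t$. The last term of (3) has norm at most $r/8$, so $\|\xi_S\|<r$ at $\theta_t$. In a neighborhood of $\theta_t$, therefore, $B=r\zeta(\tau)\langle v_S(w),\xi_S\rangle$. At $\theta_t$ this gives
$$\nabla_uB=r\zeta(\tau_t)v_S(w_t),\qquad\partial_\tau B=-\langle\nabla_uB,\phi_S\rangle+O(r^2).\tag{4}$$
For $z\in S$, the penalty attains its minimum at $u_t$ and so has zero gradient. Both claims follow at time $t+1$.

**The coefficients.** By (3) and (4), $u_T=a\phi_S+V$ with
$$b^\pm=\varepsilon r\sum_{s\le T}\frac{\lambda_T}{\lambda_s}\alpha_s\,\zeta(\tau_{s-1})\,\omega_\pm(w_{s-1}/r).$$
In particular $b^++b^-\le\varepsilon r$. Let $t_0$ be the first time at which the step sizes sum to at least $1/6$. Since $\alpha_{t_0}\le2/3$, the later steps sum to at least $1/6$. For $t\ge t_0$, we have $\tau_t\ge1/8-r/8\ge1/10$, so $\zeta(\tau_t)=1$. Hence $b^++b^-\ge\varepsilon r/8$.

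Equation (3) also gives $|w_T|\le|w_0|+r$. If $w_0=\pm r$, it gives $\pm w_t\ge5r/8$ at all times, so $b^\mp=0$.

**The loss.** By (3) and (4), $\tau_T=a-\langle V,\phi_S\rangle+O(r^2)$. The terms linear in $V$ therefore cancel in
$$\tau_T^2+\|u_T\|^2=a^2(1+\|\phi_S\|^2)+O(r^2).$$
Substituting in $\ell^\circ$ yields (1). ∎

### A.4 Proof of Theorem 3

**Step 1: Rescaling.** Suppose $\ell$ is 13-Lipschitz and $\gamma\eta$-smooth, and put $s:=L\eta/13$. The loss $(s^2/\eta)\,\ell(\theta/s;z)$ is then $L$-Lipschitz and $\gamma$-smooth. Its iterates with steps $\alpha_t$ are $s$ times those of $\ell$ with steps $\alpha_t/\eta$, and its risks are multiplied by $L^2\eta/169$.

We may thus assume $\eta=1$, $\gamma\ge1$ and $L=13$, and aim for a lower bound of order
$$\varphi:=\tfrac1m\min\{1,\ m^{-1/2}+\gamma/m\}.$$

**Step 2: Initializations on a line.** Let $\rho_\pm(w)$ be the transfer risk of $(0,0,w)$ under $\mathbb P_\pm$ for the loss $\ell^\circ$. We construct instances such that, for an absolute $c_1\in(0,1)$ and all $w\in\mathbb R$,
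$$\rho_+(w)+\rho_-(w)\ge\rho_+(r)+\rho_-(-r)+c_1\varphi.\tag{5}$$
Below, vectors $e$ with different subscripts are orthonormal. In both cases $\phi(z)$ contains the component $e_z/\sqrt2$, which gives the required separation of the means. In both cases $S$ has the same law under $\mathbb P_+$ and $\mathbb P_-$. The function $\Lambda$ is a sum of terms involving at most two examples, so its mean $\Lambda_0$ is also the same under both. Note that $\Lambda_0\le1/4$.

*Case $\gamma\le\sqrt m$.* Use the tasks of Lemma 6, with
$$\phi(z)=(e_z+ye_0)/\sqrt2,\qquad v_S^\pm=\pm G(S)e_0,\qquad\pi=0 .$$
Then $\langle\phi(z')-\phi_S,V\rangle=(b^+-b^-)G(S)(y'-k/m)/\sqrt2$. We have $|\frac{k+1}{m+2}-\frac km|\le\frac1m=O(r)$. Lemma 6 and (1) therefore give
$$\rho_\pm(w)=\Lambda_0\mp\tfrac1{\sqrt2}\,\mathbb E\big[(b^+-b^-)G(S)^2\mu_k\big]+\tfrac18\mathbb Ew_T^2+O(r^2),$$
where the expectations are over the common law of $S$. Thus $\rho_+(w)+\rho_-(w)\ge2\Lambda_0-O(r^2)$, whereas
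$$\rho_\pm(\pm r)\le\Lambda_0-\frac{\varepsilon r}{384\sqrt{2m}}+O(r^2).$$
Since $\varphi\le2m^{-3/2}$, (5) holds for $m\ge m_0$.

*Case $\gamma>\sqrt m$.* Keep the same inputs. A task under $\mathbb P_\pm$ is now a uniformly random polynomial $P$ of degree at most $m$ with $P(0)=\pm1$, and the label of $x$ is $P(x)$. For any $m$ fixed inputs, the labels again have the same law under both distributions.

Take $\phi(z)=e_z/\sqrt2$ and $v_S^\pm=e_{S,\pm1}$. When the $m+1$ inputs of $S$ and $z$ are distinct, let $\sigma(S,z)$ be the value at zero of their interpolating polynomial. Let $\Pi_z$ be the orthogonal projection onto the span of those $e_{S,s}$ for which $\sigma(S,z)$ is defined and equals $-s$. Set
$$\pi(u;z):=h(\|\Pi_zu\|),\qquad h(t):=\begin{cases}\gamma t^2/4,&t\le2/\gamma,\\ t-1/\gamma,&t>2/\gamma.\end{cases}$$
This Huber penalty is convex, 1-Lipschitz and $\gamma/2$-smooth. If $z\in S$, then $\sigma(S,z)$ is undefined, so $\Pi_z$ annihilates $\phi_S$ and $v_S^\pm$. Lemma 7 therefore applies.

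The vector $V$ is orthogonal to all features. Let $E$ be the event that the inputs of $S$ and $z'$ are all distinct. Under $\mathbb P_\pm$, we have $\pi(u_T;z')=\mathbf 1_E\,h(b^\mp)$, so
$$\rho_\pm(w)=\Lambda_0+\mathbb E[\mathbf 1_Eh(b^\mp)]+\tfrac18\mathbb Ew_T^2+O(r^2).$$
The pair $(S,\mathbf 1_E)$ has the same law under both distributions, $\Pr(E)\ge1/2$, and $\max\{b^+,b^-\}\ge\varepsilon r/16$. Hence
$$\rho_+(w)+\rho_-(w)\ge2\Lambda_0+\tfrac12h(\varepsilon r/16)-O(r^2),\qquad\rho_\pm(\pm r)\le\Lambda_0+O(r^2).$$
Since $h(t)\ge\min\{\gamma t^2/4,t/2\}$ and $\gamma>\sqrt m$, we have $h(\varepsilon r/16)=\Omega(\varphi)$. Also $\varphi\ge m^{-3/2}$ dominates $r^2$. So (5) holds for $m\ge m_0$.

**Step 3: A globally Lipschitz loss.** Take $N$ copies $(\tau^i,u^i)$ of the first two coordinates and one shared coordinate $w$. Each task independently draws a uniform index $i\in[N]$ and attaches it to all its inputs. Define
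$$g_i(\theta):=\tfrac18\|\theta\|^2-\varepsilon B(\tau^i,u^i,w),\qquad\tilde g_i(\theta):=\min_{\theta'}\big\{g_i(\theta')+10\|\theta-\theta'\|\big\},$$
$$\ell(\theta;(i,z)):=\tilde g_i(\theta)-\tau^i-\langle\phi(z),u^i\rangle+\pi(u^i;z).$$

By Lemma 7, $g_i$ is convex and $3/8$-smooth. The conjugate of $\tilde g_i$ is the conjugate of $g_i$ restricted to the ball of radius 10. Hence $\tilde g_i$ is convex, 10-Lipschitz and $3/8$-smooth. It agrees with $g_i$ wherever $\|\nabla g_i\|\le10$, which includes a neighborhood of the ball $\|\theta\|\le39$.

It follows that $\ell$ is convex, 13-Lipschitz and $\gamma$-smooth. From $g_i(\theta)\ge4\|\theta\|-33$ we get the same bound for $\tilde g_i$, and so $\ell\ge2\|\theta\|-33$. Adding 33 at the end makes the loss nonnegative and changes no excess risk.

**Step 4: Arbitrary initializations.** Suppose first that $\|\theta_0\|\le36$, and let $w$ be its last coordinate. On the ball of radius 39, the gradient of the loss is $\theta/4$ plus a vector of norm at most 3. All iterates therefore stay in that ball.

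For a task with index $i$, set block $i$ of $\theta_0$ to zero. By nonexpansiveness, the final loss changes by at most $13\|(\tau_0^i,u_0^i)\|$. The average of this quantity over $i$ is at most $13\cdot36/\sqrt N$. After the change, $(\tau^i,u^i,w)$ follows the dynamics of Lemma 7, and the other blocks add a nonnegative term to the loss. Hence
$$\mathcal R(\theta_0,\mathbb P_\pm)\ge\rho_\pm(w)-468/\sqrt N .$$
The initializations with $w=\pm r$ and all blocks zero attain $\rho_\pm(\pm r)$ exactly. Choosing $N$ with $936/\sqrt N\le c_1\varphi/2$, we obtain from (5)
$$\mathcal E(\theta_0,\mathbb P_+)+\mathcal E(\theta_0,\mathbb P_-)\ge c_1\varphi/2 .$$

If instead $\|\theta_0\|>36$, then $\|\theta_T\|\ge23$ and the loss is at least 13. Since $\rho_\pm(\pm r)\le1$ for $m\ge m_0$, the same inequality holds. This proves part 2.

**Step 5: Indistinguishability.** Condition on the random seed of the meta-algorithm and on all unlabeled inputs, including the block indices. These have the same law under $\mathbb P_\pm$ and are independent of the remaining task parameters.

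Now fix a possible sequence of requests and answers. Its probability is a product over tasks. Each factor is the probability of specified labels at no more than $m$ specified inputs, and we have shown that this does not depend on the sign. This proves part 1.

Finally, if part 3 failed, the two risk functions would be within $c\Phi/2$ of each other everywhere. Along a minimizing sequence for $\mathcal R(\cdot,\mathbb P_+)$, the sum of the two excess risks would then have upper limit at most $c\Phi$. This contradicts part 2. ∎

### A.5 Proofs of Propositions 4 and 5

Normalize as in Step 1 above. Both proofs use a simpler version of $B$. Given finitely many centers $o$ at mutual distance at least $5r$, and vectors $v_o$ of norm at most 1, let
$$B_0(\theta):=r\sum_o\langle v_o,\theta-o\rangle\,\chi(\|\theta-o\|^2/r^2).$$
After decreasing $\varepsilon$ if necessary, $B_0$ satisfies the three bounds stated for $B$ in Lemma 7. Its gradient is $rv_o$ within distance $r$ of $o$, and it vanishes at distance more than $2r$ from all centers.

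**Proof of Proposition 4.** A task under $\mathbb P_\pm$ is a uniformly random polynomial $P$ of degree at most $m-1$ with $P(0)=\pm1$, and the label of $x$ is $P(x)$. As in Step 5, $m-1$ labels per task cannot distinguish the two distributions.

Let $\bar e_S$ be the mean of the vectors $e_z$ over $S$. If $S$ has $m$ distinct inputs and its interpolating polynomial has constant term $\pm1$, call that term $\sigma(S)$. Otherwise put $\sigma(S):=0$. Write $\theta=(\tau,u)$. For each $S$ with $\sigma(S)\ne0$, place a center at $\frac12(1,\bar e_S)$ with vector $(-\sigma(S),0)$. Use the loss
$$\tfrac18\|\theta\|^2-\varepsilon B_0(\theta)-\tau-\langle e_z,u\rangle,$$
made Lipschitz and nonnegative as in Step 3. This does not affect the iterates below.

The first step leads to $\frac12(1,\bar e_S)$. If $S$ has fewer than $m$ distinct examples, this point is at least $1/(2m)>2r$ from every center. For any sample of size at most $m$ from one of our tasks, we thus have, with $a=15/16$,
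$$\theta_2=a(1,\bar e_S)-\tfrac12\varepsilon r\,(\sigma(S),0).$$
The function $B_0$ vanishes at this point. Up to an additive constant, the loss at $z$ is
$$\tfrac{a^2}8\|\bar e_S\|^2-a\langle e_z,\bar e_S\rangle+\tfrac{49}{128}\varepsilon r\,\sigma(S)+\tfrac1{32}\varepsilon^2r^2\sigma(S)^2 .$$

Let $p_c:=1/(|\mathbb F|-1)$, and let $p_d\ge1/2$ be the probability that $m$ inputs are distinct. For a sample of size $j$, we have $\mathbb E\|\bar e_S\|^2=p_c+(1-p_c)/j$. For a fresh $z$, we have $\mathbb E\langle e_z,\bar e_S\rangle=p_c$. Under $\mathbb P_\pm$, therefore,
$$\mathcal R-\mathbb E\hat R=\frac{a(1-p_c)}m,$$
$$\mathcal R-\mathbb E\hat R_Q=p_d\Big(\pm\frac{49}{128}\varepsilon r+\frac{\varepsilon^2r^2}{32}\Big)-\frac{a^2(1-p_c)}8\cdot\frac q{m(m-q)} .$$
The first identity gives part 1. The second expression is at most $-\varepsilon r/8$ under $\mathbb P_-$. Under $\mathbb P_+$, it is at least $\varepsilon r/16$ when $q\le\varepsilon m/400$. This gives part 2. The two transfer risks differ by $\frac{49}{64}p_d\varepsilon r$, which gives part 3. ∎

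**Proof of Proposition 5.** Use the tasks of Lemma 6, the features $\phi(z)=(e_z+ye_0)/\sqrt2$, and the loss $-\langle\phi(z),\theta\rangle-\varepsilon B_0(\theta)$.

The points $\frac1{2m}\sum_zn_z\phi(z)$ with integer $n_z$ form a lattice with minimum distance at least $1/(2\sqrt2\,m)>5r$. For each set $S$ of $m$ distinct examples, place centers at the lattice points with $n_z\in\{1,2\}$ on $S$ and $n_z=0$ elsewhere. Give each of them the vector $G(S)e_0$.

Without $B_0$, all iterates from zero are lattice points. With $B_0$, they stay within $r/8$ of these points. If the sample has $m$ distinct examples, the steps that start near a center are exactly the $m$ steps of the second pass. Otherwise no step does, and $G(S)=0$. In both cases,
$$\theta_T=\phi_S+\tfrac12\varepsilon r\,G(S)e_0 .$$
The loss on a fresh example is
$$-\langle\phi(z'),\phi_S\rangle-\frac{\varepsilon r}{2\sqrt2}G(S)y'-\varepsilon B_0(\theta_T).$$
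The first and last terms have the same means under $\mathbb P_\pm$. By Lemma 6, the transfer risks differ by $\frac{\varepsilon r}{\sqrt2}\mathbb E[G(S)^2\mu_k]=\Omega(m^{-3/2})$. Indistinguishability follows as in Step 5. ∎

## B Limitations

Some condition on the steps is necessary in Theorem 3. After a single GD step, $A(S)$ is the average of the $m$ leave-one-out models, each within $2L\eta/m$ of it. By smoothness, the leave-one-out bias is then at most $2\gamma L^2\eta^2/m^2$. Some curvature is also necessary, since the held-out objective is unbiased for GD on linear losses.

The lower bounds are worst-case statements about a prescribed inner loop, and their constants are small. They do not determine the floor in fixed dimension, with binary labels, or under a bound on third derivatives. For convex losses with mini-batches, we prove only the upper bound. Proposition 4 concerns the bias of the two standard objectives and makes no claim about the excess risk of the Reptile or MAML update rules.
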